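# Loss-Agnostic Regression using $\ell_\infty$ Confidence Sets and Inflated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when an estimator must be chosen before its loss is known. Consider Gaussian regression over a convex class, with a design of rank $d$ and $M$ candidate norms. We show that one estimator comes within a factor of order $\min\{\sqrt{\log 2M},\,d^{1/3}\}$ of every norm's minimax risk, and that this is optimal in the worst case up to universal constants. For $p$-smooth balls the exponent $1/3$ becomes $1/(p+2)$. An $\ell_\infty$ confidence set attains the first term, and least squares over an inflated copy of the class attains the second. The same polynomial price arises under covariate shift with an unknown test distribution.

## 1 Introduction

A fitted model is often evaluated on a population, or through a functional, that was not specified at training time. Minimax theory, however, fixes the loss first and tailors the estimator to it [14, 22]. Under covariate shift, for example, the minimax estimators of [17, 23] take the test covariance as an input.

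Sometimes this tailoring is unnecessary. Wavelet shrinkage is nearly minimax for a whole scale of norms [10], and maximum likelihood needs no knowledge of the test distribution in regular parametric models with enough data [11]. On the other hand, Bickel and Ritov [1] showed that a rate-optimal nonparametric estimator cannot in general be plugged into all bounded linear functionals. These results leave a quantitative question open.

<p align="center"><em>How close to minimax can one estimator be, in all norms at once?</em></p>

We answer this question for convex classes. Our starting point is the work of Li, Ma and Srebro [18] on offline bandits. They judge a rule by its *adaptive minimax optimality* across a family of norms, and achieve it with an $\ell_\infty$ confidence set, whose width grows only with the logarithm of the number of coordinates. We let each coordinate represent one loss. The resulting rule is optimal for up to $\exp(d^{2/3})$ losses.

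Li, Ma and Srebro also observe that requiring a valid confidence set can be wasteful. In our problem this happens beyond that threshold: a uniform guarantee over all norms costs $\sqrt d$, while a different estimator pays only $d^{1/3}$.

### Roadmap

Section 3 constructs the two estimators. Section 4 proves that the better of them is optimal, and then treats covariate shift and kernel classes. The main contributions are as follows.

- For every compact convex class and every design, we give one convex program that is within $22d^{1/3}$ of minimax in every seminorm (Theorem 2). The best general factor we know from earlier arguments is $O(\sqrt d)$.
- We prove a lower bound that matches for all $d$, $M$ and $p$, with no logarithmic gap (Theorem 3).
- We show that unknown test distributions alone force this price, up to a logarithm (Theorem 4).
- We compute the price of each individual ellipsoid and design up to constants (Theorem 5).

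## 2 Problem setup

Let $\Theta\subset\mathbb R^N$ be a known nonempty compact convex set. We observe $y=\Phi\theta^\star+\sigma\varepsilon$, where $\theta^\star\in\Theta$, the design $\Phi\in\mathbb R^{n\times N}$ is fixed, $\sigma>0$ is known, and $\varepsilon\sim\mathcal N(0,I_n)$. Let $d=\operatorname{rank}\Phi\ge1$, so that $d\le n$. Projecting on the range of $\Phi$ and dividing by $\sigma$ gives the sufficient statistic
$$Y=A\theta^\star+g,\qquad g\sim\mathcal N(0,I_d).$$
No bound below depends on $N$. Thus $\Theta$ may be any compact convex class of functions on a finite domain of any size.

The minimax risk of a seminorm $\|\cdot\|$ is
$$\mathcal R(\|\cdot\|)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|.$$
Estimators take values in $\mathbb R^N$. They may be randomized, although by Jensen's inequality this never helps.

**Definition 1.** The *price* $\mathcal P(\Theta,A,\mathcal F)$ of a family $\mathcal F$ of seminorms is the infimum of all $\alpha$ for which a single estimator satisfies
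$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|\le\alpha\,\mathcal R(\|\cdot\|)\qquad\text{for every }\|\cdot\|\in\mathcal F.$$

Covariate shift is a special case. A test distribution $\rho$ over feature vectors defines the seminorm $\|\theta\|_{L^q(\rho)}=(\mathbb E_{x\sim\rho}|\langle x,\theta\rangle|^q)^{1/q}$.

We consider a scale of classes. Let $\mathcal K_1$ contain all compact convex sets. For $p\in(1,2]$, let $\mathcal K_p$ contain the unit balls of the norms $\|\cdot\|_\Theta$ that satisfy
$$\tfrac12\left(\|u+w\|_\Theta^p+\|u-w\|_\Theta^p\right)\le\|u\|_\Theta^p+\|w\|_\Theta^p\qquad\text{for all }u,w.\tag{1}$$
Inequality (1) holds for $L_p$ norms [6] and Schatten-$p$ norms [20]. In particular, $\mathcal K_2$ contains all ellipsoids, and hence all kernel balls.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\Pi_K$ for the Euclidean projection on a closed convex set $K$. A random vector $\xi$ is $s$-subgaussian if $\mathbb Ee^{\langle h,\xi-\mathbb E\xi\rangle}\le e^{s^2|h|^2/2}$ for all $h$. The constants $c,C$ and those hidden in $\asymp$ are universal. Ties between minimizers are broken lexicographically.

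## 3 Estimation without knowing the loss

### 3.1 Errors that are small in every norm

We need not compute $\mathcal R$ to compete with it. It is enough to find errors that are $O(\mathcal R)$ for every seminorm. The first kind comes from Le Cam's classical two-point method, as used in [9].

**Lemma 1.** For every seminorm and all $\theta,\theta'\in\Theta$,
$$\|\theta-\theta'\|\le4\mathcal R\max\{1,|A(\theta-\theta')|\}.$$

Least squares over $\Theta$ satisfies $|A(\hat\theta-\theta^\star)|\le|g|$. Lemma 1 therefore puts it within $8\sqrt d$ of minimax in every seminorm. This is the baseline.

The second kind of error can be large in the observation space, provided that it is small in each fixed direction.

**Lemma 2.** Let $\vartheta$ be a random element of $\Theta$ such that $A\vartheta$ is $s$-subgaussian. For every seminorm,
$$\mathbb E\|\vartheta-\mathbb E\vartheta\|\le(6+4s^2\sqrt d)\,\mathcal R.$$

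Both lemmas are proved in Appendix A.1.

### 3.2 Building an $\ell_\infty$ confidence set over losses

Let $\|\cdot\|_1,\dots,\|\cdot\|_M$ be arbitrary seminorms with minimax risks $\mathcal R_1,\dots,\mathcal R_M$. If $\mathcal R_j=0$, then by Lemma 1 every $\Theta$-valued estimator has zero $j$th loss. So assume that all $\mathcal R_j>0$.

Put $\ell=\lceil\log_2(4M)\rceil$. By splitting the Gaussian observation (Appendix A.2), we obtain for each $j$ independent estimates $z_{j,1},\dots,z_{j,2\ell}$ with
$$\mathbb E\|z_{j,i}-\theta^\star\|_j\le2\sqrt{2\ell}\,\mathcal R_j.\tag{2}$$
Let $S_j(\theta)$ be the $(\ell+1)$st smallest of the $2\ell$ numbers $\|\theta-z_{j,i}\|_j/(2\sqrt{2\ell}\,\mathcal R_j)$. The sets $\{\theta\in\Theta:\max_jS_j(\theta)\le t\}$ are $\ell_\infty$ confidence sets with one coordinate per loss. We take a point of the smallest nonempty one:
$$\hat\theta_\infty\in\arg\min_{\theta\in\Theta}\ \max_{j\le M}S_j(\theta).$$

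**Theorem 1.** For every $\theta^\star\in\Theta$,
$$\mathbb E\max_{j\le M}\frac{\|\hat\theta_\infty-\theta^\star\|_j}{\mathcal R_j}\le64\sqrt{2\lceil\log_2(4M)\rceil}.$$

### 3.3 Inflating the class

For larger families, we arrange for the bias to satisfy Lemma 1 and the fluctuation to satisfy Lemma 2.

Let $K=A\Theta$ and $\beta\ge2$. Choose a minimizer $x_0$ of the coercive convex function
$$\psi(x)=\mathbb E\operatorname{dist}^2(x+g/\beta,K).$$
Its gradient is $2(x-\mathbb E\Pi_K(x+g/\beta))$, so $x_0$ is an average of points of $K$ and lies in $K$. Pick $\theta_0\in\Theta$ with $A\theta_0=x_0$. If $\Theta=-\Theta$, then $\psi$ is even and we take $\theta_0=0$.

The *inflated least-squares estimator* is
$$\hat\theta_\beta\in\arg\min_{\theta\in\Theta_\beta}|Y-A\theta|^2,\qquad\Theta_\beta=\theta_0+\beta(\Theta-\theta_0).$$
Inflating about this center reduces the bias at a rate that does not depend on the design.

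**Lemma 3.** If $\Theta\in\mathcal K_p$ with $p\in[1,2]$, then for every $\theta^\star\in\Theta$,
$$|A(\mathbb E\hat\theta_\beta-\theta^\star)|^2\le2d\,(2/\beta)^p.$$

The proof is in Appendix A.3. The three lemmas give our main upper bound.

**Theorem 2.** Let $\Theta\in\mathcal K_p$ with $p\in[1,2]$, and set $\beta=2d^{1/(p+2)}$. For every seminorm,
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta_\beta-\theta\|\le22\,d^{1/(p+2)}\,\mathcal R(\|\cdot\|).$$

*Proof.* Contract the estimate and the truth toward the center:
$$\vartheta=\theta_0+\frac{\hat\theta_\beta-\theta_0}{\beta},\qquad\bar\theta=\theta_0+\frac{\theta^\star-\theta_0}{\beta}.$$
Both lie in $\Theta$, and $\hat\theta_\beta-\theta^\star=\beta(\vartheta-\bar\theta)$.

Since $A\hat\theta_\beta=\Pi_{A\Theta_\beta}(Y)$, the vector $A\vartheta$ is a $(1/\beta)$-Lipschitz function of $g$. It is therefore $(1/\beta)$-subgaussian by Gaussian concentration [2, Theorem 5.5]. As $\beta^2\ge4\sqrt d$, Lemma 2 gives $\mathbb E\|\vartheta-\mathbb E\vartheta\|\le7\mathcal R$.

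Lemma 3 gives $|A(\mathbb E\vartheta-\bar\theta)|^2\le2d(2/\beta)^p/\beta^2=1/2$. Hence $\|\mathbb E\vartheta-\bar\theta\|\le4\mathcal R$ by Lemma 1. The total risk is at most $11\beta\mathcal R$. ∎

### 3.4 Connections to prior estimators

**Connection to $\ell_\infty$ pessimism and polyhedral estimates.** Theorem 1 combines the coordinatewise confidence set of [18] with the standard median device [13, 21]. The new point about it is the exact range of $M$ in which it is optimal. Polyhedral estimates [14] also minimize an $\ell_\infty$ discrepancy. Their near-optimality results concern specified norms and structured classes.

**Connection to undersmoothing.** Regularizing less to reduce plug-in bias is classical [12], and the undersmoothed lasso of [24] does so by enlarging an $\ell_1$ constraint. Theorem 2 identifies a center and an amount of enlargement that work for every convex class and every seminorm.

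**Connection to the variance of least squares.** Constrained least squares can be far from minimax [5]. Kur, Putterman and Rakhlin [15] show that, for prediction error, the cause must be its bias, because its variance is of at most the minimax order. Lemma 2 controls the fluctuation in arbitrary seminorms, including those that the design does not identify.

## 4 Which estimator should one use?

### 4.1 A matching lower bound

**Theorem 3.** Let $p\in[1,2]$, $d\ge1$ and $M\in\{1,2,\dots,\infty\}$. There exist $\Theta\in\mathcal K_p$, a design of rank at most $d$, and a family $\mathcal F$ of at most $M$ seminorms such that
$$\mathcal P(\Theta,A,\mathcal F)\ge c\min\left\{\sqrt{\log2M},\ d^{1/(p+2)}\right\}.$$

The proof, in Appendix B.2, hides a low-rank matrix below the spectral norm of the noise. To be accurate for the linear functional aligned with this matrix, an estimator must correlate with it. Since the matrix cannot be located, the estimator must retain much of the noise, and a Schatten-norm loss penalizes this.

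Theorems 1–3 settle the question from the introduction.

**Corollary 1.** Let $p\in[1,2]$. Taking the supremum over $\Theta\in\mathcal K_p$, designs of rank at most $d$, and families of at most $M$ seminorms,
$$\sup\mathcal P(\Theta,A,\mathcal F)\asymp\min\left\{\sqrt{\log2M},\ d^{1/(p+2)}\right\}.$$

### 4.2 Unknown test distributions

The polynomial price does not require matrix norms. Let $\mathcal F_q$ be the family of all seminorms $\|\cdot\|_{L^q(\rho)}$ with $\rho$ supported on the Euclidean unit ball.

**Theorem 4.** Let $1\le q\le p\le2$, $d\ge2$ and $A=I_d$. There is an $\ell_p$ ball $\Theta\subset\mathbb R^d$ with
$$\mathcal P(\Theta,A,\mathcal F_q)\ge c\,(d/\log d)^{1/(p+2)}.$$

The proof (Appendix B.3) uses only the training distribution and point masses. For mean absolute error over convex classes, the worst-case price of not knowing $\rho$ is therefore $n^{1/3}$, up to a factor $(\log n)^{1/3}$. For root-mean-square error over ellipsoids it is of order exactly $n^{1/4}$, by Theorem 5 below.

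The next result explains why Theorem 2 differs in form from Theorem 1. To beat $\sqrt d$, an estimator must leave the class, and the supremum over losses must stay outside the expectation.

**Proposition 1.** Let $A=I_d$ and $\Theta=\{\theta:|\theta|\le\sqrt d/2\}$. Each seminorm $|\langle u,\cdot\rangle|$ with $|u|=1$ has $\mathcal R\le1$. However:

1. Every $\Theta$-valued estimator has $\sup_\theta\sup_{|u|=1}\mathbb E_\theta|\langle u,\hat\theta-\theta\rangle|\ge\sqrt d/4$.
2. Every estimator has $\sup_\theta\mathbb E_\theta\sup_{|u|=1}|\langle u,\hat\theta-\theta\rangle|\ge\sqrt d/8$.

The proof is in Appendix C.

### 4.3 Comparisons with prior lower bounds

**The plug-in problem.** The idea of testing an estimator along its own bias goes back at least to Bickel and Ritov [1]. Trade-offs between global and local risk [3], and between bias and variance [8], are known in specific models. To our knowledge, the price in Definition 1 had not been determined for general convex classes. Our bounds also show that Hilbert geometry is not the worst case, since its exponent is $1/4$ rather than $1/3$.

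**Covariate shift.** Lei, Hu and Lee [17] show that ridge regression can be polynomially suboptimal under shift. Ma, Pathak and Wainwright [19] prove a separation for constrained least squares. Those results concern particular procedures, whereas Theorem 4 applies to every estimator that is not given the test distribution. It is consistent with [11, 19], whose optimality results hold in a large-sample parametric regime or for the worst shift in a class.

### 4.4 A price for each class?

Corollary 1 is a worst-case statement. For ellipsoids we can determine the price of every instance. Change coordinates so that $\Theta$ is the Euclidean unit ball, and let $r_1,\dots,r_d$ be the singular values of $A$. For a unit kernel ball, the $r_j^2$ are the eigenvalues of the Gram matrix divided by $\sigma^2$. Define
$$\alpha_\star=\min\Big\{\alpha\ge1:\ \sum_{j:\,r_j>\alpha}r_j^{-2}\le\alpha^2\Big\}.$$

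**Theorem 5.** For every ellipsoid and every design, $\mathcal P(\Theta,A,\mathcal F)\asymp\alpha_\star$ whenever $\mathcal F\supseteq\mathcal F_2$.

The proof is in Appendix D. Always $\alpha_\star\le d^{1/4}$, with equality when all $r_j=d^{1/4}$. For the Sobolev-type spectrum $r_j=\sqrt n\,j^{-s}$, $j\le n$, with fixed $s>1/2$, the price is of order $n^{1/(8s+2)}$. This gives an exact exponent for the phenomenon in [1].

## 5 Conclusion

In the worst case over convex classes, serving $M$ losses with one estimator costs a factor of order $\min\{\sqrt{\log2M},d^{1/3}\}$. An $\ell_\infty$ confidence set is optimal in the first regime, and inflated least squares is optimal in the second. Several questions remain.

- *Squared error on nonsmooth classes.* For $\mathcal F_2$ over all of $\mathcal K_1$, our results only place the exponent in $[1/4,1/3]$.
- *Individual classes.* We do not have an analogue of Theorem 5 beyond ellipsoids.
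- *Other observation models.* Our proofs use a fixed design and Gaussian noise.

## A Proofs for Section 3

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Suppose $|A(\theta-\theta')|\le1$. By Pinsker's inequality, the two laws of $Y$ are within total variation $1/2$. The two risks of any estimator therefore sum to at least $\|\theta-\theta'\|/2$, so $\mathcal R\ge\|\theta-\theta'\|/4$.

If $|A(\theta-\theta')|=a>1$, apply this bound to $\theta$ and $\theta+(\theta'-\theta)/a\in\Theta$. ∎

**Proof of Lemma 2.** Use the law of $\vartheta$ as a prior. Put $\xi=A\vartheta$ and $Y'=\xi+g'$, with $g'$ an independent standard Gaussian vector. Let $\vartheta'=\mathbb E[\vartheta\mid Y']\in\Theta$.

For any estimator $\hat\theta(Y')$, Jensen's inequality gives $\mathbb E\|\vartheta'-\hat\theta\|\le\mathbb E\|\vartheta-\hat\theta\|$. Hence
$$\mathbb E\|\vartheta-\vartheta'\|\le2\,\mathbb E\|\vartheta-\hat\theta\|.\tag{3}$$
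Taking the infimum over estimators gives $\mathbb E\|\vartheta-\vartheta'\|\le2\mathcal R$.

Let $\mu$ be the law of $\xi$. For any law $\nu$ and any $h$, the Donsker–Varadhan inequality gives
$$\langle h,\mathbb E_\nu\xi-\mathbb E_\mu\xi\rangle\le\mathrm{KL}(\nu\|\mu)+s^2|h|^2/2.$$
Optimizing over $h$ yields $|\mathbb E_\nu\xi-\mathbb E_\mu\xi|^2\le2s^2\,\mathrm{KL}(\nu\|\mu)$. Apply this to the posterior and average over $Y'$:
$$\mathbb E|A(\vartheta'-\mathbb E\vartheta)|^2\le2s^2I(\xi;Y')\le s^2\,\mathbb E|\xi-\mathbb E\xi|^2\le s^4d.\tag{4}$$
The middle step uses $I(\xi;Y')\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\xi,I)\,\|\,\mathcal N(\mathbb E\xi,I)\big)$.

Lemma 1 now gives $\mathbb E\|\vartheta'-\mathbb E\vartheta\|\le4\mathcal R(1+s^2\sqrt d)$. Adding the two bounds completes the proof. ∎

### A.2 Proof of Theorem 1

**Step 1: constructing the estimates.** Put $k=2\ell$. Draw independent standard Gaussian vectors $h_1,\dots,h_k$ with average $\bar h$, and set $Y_i=Y+\sqrt k(h_i-\bar h)$. These vectors are jointly Gaussian with zero cross-covariances. They are thus independent, each with law $\mathcal N(A\theta^\star,kI)$.

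Fix $\theta_1\in\Theta$. The vector $A\theta_1+(Y_i-A\theta_1)/\sqrt k$ is a unit-noise observation of the parameter $\theta_1+(\theta^\star-\theta_1)/\sqrt k\in\Theta$. Apply to it an estimator whose worst-case $j$th risk is at most $2\mathcal R_j$, and undo the contraction. The result $z_{j,i}$ satisfies (2).

**Step 2: bounding the score of the truth.** If $S_j(\theta^\star)>t$, then at least $\ell$ of the $2\ell$ normalized errors exceed $t$. By independence and Markov's inequality, this has probability at most $(4/t)^\ell$. Since $M\le2^\ell$,
$$\mathbb P\Big(\max_jS_j(\theta^\star)>t\Big)\le(8/t)^\ell.$$
As $\ell\ge2$, integration gives $\mathbb E\max_jS_j(\theta^\star)\le8+8/(\ell-1)\le16$.

**Step 3: bounding the error.** Any two subsets of $\{1,\dots,2\ell\}$ of size $\ell+1$ intersect. By the triangle inequality and the definition of $\hat\theta_\infty$,
$$\frac{\|\hat\theta_\infty-\theta^\star\|_j}{\mathcal R_j}\le2\sqrt k\,\big(S_j(\hat\theta_\infty)+S_j(\theta^\star)\big)\le4\sqrt k\,\max_{j'}S_{j'}(\theta^\star).$$
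Step 2 finishes the proof. ∎

### A.3 Proof of Lemma 3

**Step 1: the bias is a gradient.** Let $K_\beta=A\Theta_\beta$ and
$$\varphi(x)=\mathbb E\operatorname{dist}^2(x+g,K_\beta)=\beta^2\,\psi\big(x_0+(x-x_0)/\beta\big).$$
This function is convex and is minimized at $x_0$. Its gradient,
$$\nabla\varphi(x)=2\big(x-\mathbb E\Pi_{K_\beta}(x+g)\big),$$
is $2$-Lipschitz because $I-\Pi_{K_\beta}$ is nonexpansive. Therefore
$$\varphi(x_0)\le\varphi\big(x-\tfrac12\nabla\varphi(x)\big)\le\varphi(x)-\tfrac14|\nabla\varphi(x)|^2.$$
From now on let $x=A\theta^\star$. The last display reads
$$|A(\mathbb E\hat\theta_\beta-\theta^\star)|^2\le\varphi(x)-\varphi(x_0).\tag{5}$$

**Step 2: the case $p=1$.** The point $x'=x_0+\beta(x-x_0)$ lies in $K_\beta$, so $\varphi(x')\le\mathbb E|g|^2=d$. By convexity,
$$\varphi(x)-\varphi(x_0)\le\frac{\varphi(x')-\varphi(x_0)}{\beta}\le\frac d\beta.$$

**Step 3: the case $p>1$.** Here $\theta_0=0$. Put $\delta=(2/\beta)^p\le1$ and $z=\theta^\star/\beta$. Fix $g$, and write $P=\Pi_{K_\beta}(g)=\beta Au$ with $u\in\Theta$. Let $R=g-P$ and $v=(1-\delta)u$.

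We claim that for some $|t|\le2/\beta$, both points $v\pm(z-tv)$ lie in $\Theta$. If $\|v\|_\Theta\le1/2$, take $t=0$. Otherwise set $t_0=\|z\|_\Theta/\|v\|_\Theta\le2/\beta\le1$. By the triangle inequality, the continuous function
$$t\mapsto\|(1-t)v+z\|_\Theta-\|(1+t)v-z\|_\Theta$$
is nonpositive at $t_0$ and nonnegative at $-t_0$. Choose a zero $t$ between these points. Then $\|z-tv\|_\Theta\le2/\beta$, and the two points have equal norms. Inequality (1) gives
$$\|v\pm(z-tv)\|_\Theta^p\le(1-\delta)^p+(2/\beta)^p\le1,$$
which proves the claim.

Applying $\beta A$ to these two points gives elements of $K_\beta$. Hence
$$\operatorname{dist}(g\pm x,K_\beta)\le|R+\delta P\pm t(1-\delta)P|.$$
Since $0\in K_\beta$, we have $\langle R,P\rangle\ge0$. Thus $|P|\le|g|$ and $|R+\delta P|^2\le|R|^2+\delta|g|^2$. Also $t^2\le\delta$. Averaging over the two signs,
$$\tfrac12\sum_\pm\operatorname{dist}^2(g\pm x,K_\beta)\le|R|^2+2\delta|g|^2.$$
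The function $\varphi$ is even, so taking expectations yields $\varphi(x)-\varphi(0)\le2\delta d$.

In both cases, (5) gives the lemma. ∎

## B Proofs of Theorems 3 and 4

### B.1 A general lower bound

**Lemma 4.** Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. Let $\vartheta$ be an integrable random vector independent of $g$, and let $Y=A\vartheta+g$. Let $\mathcal E$ be an event determined by $\vartheta$. Suppose that, for some $t,D,\eta>0$:

1. $\mathbb P(\mathcal E)\ge7/8$, and on $\mathcal E$ we have $|\vartheta|\ge t$ and $\|\vartheta\|\le D$.
2. $\mathbb P\big(\|\mathbb E[\vartheta\mid Y]\|_*\le\eta\big)\ge7/8$ and $\mathbb E[\mathbf 1_{\mathcal E^c}\|\vartheta\|_*]\le\eta$.

If, for some $w>0$, an estimator $\hat\theta(Y)$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal E}\|\hat\theta-\vartheta\|]\le\alpha D\qquad\text{and}\qquad\mathbb E[\mathbf 1_{\mathcal E}|\langle\hat\theta-\vartheta,\vartheta\rangle|]\le\alpha w,\tag{6}$$
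then
$$\alpha+1\ge\min\left\{\frac{t^2}{4w},\ \frac{t^2}{32\eta D}\right\}.$$

*Proof.* Put $B=4(\alpha+1)D$ and
$$\mathcal G=\{\|\mathbb E[\vartheta\mid Y]\|_*\le\eta,\ \|\hat\theta\|\le B\}.$$
Markov's inequality gives $\mathbb P(\mathcal E,\|\hat\theta\|>B)\le1/4$, so $\mathbb P(\mathcal E\cap\mathcal G)\ge1/2$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E\cap\mathcal G}\langle\hat\theta,\vartheta\rangle]\ge t^2/2-\alpha w.$$
Since $\mathcal G$ is determined by $Y$, the left side also equals
$$\mathbb E\big[\mathbf 1_{\mathcal G}\langle\hat\theta,\mathbb E[\vartheta\mid Y]\rangle\big]-\mathbb E\big[\mathbf 1_{\mathcal E^c\cap\mathcal G}\langle\hat\theta,\vartheta\rangle\big]\le2B\eta.$$
Either $\alpha w>t^2/4$, or $t^2/4\le8(\alpha+1)D\eta$. ∎

In each application, $\vartheta\in\Theta$ on $\mathcal E$, and $D$ bounds $\|\cdot\|$ on all of $\Theta$. The zero estimator then shows that $\mathcal R(\|\cdot\|)\le D$. So the first condition in (6) holds for any estimator within a factor $\alpha$ of minimax for $\|\cdot\|$.

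The price is at least $1$ whenever some loss has positive minimax risk. We may therefore always assume that the claimed rate exceeds a large universal constant.

### B.2 Proof of Theorem 3

**Hard instance construction.** Let
$$b=\tfrac14\min\{\sqrt{\log2M},\,d^{1/(p+2)}\},\qquad m=\lfloor b^{1+p/2}\rfloor,\qquad k=\lfloor b^{1-p/2}\rfloor,\qquad\tau=\tfrac16,$$
and assume that $b$ is large. Then $m^2\le d$, $b^2/4\le mk\le b^2$, and $m/k\ge b^p/2$.

We observe $Y=\theta+G$ in $\mathbb R^{m\times m}$, where $G$ has independent standard Gaussian entries. Let $\Theta$ be the Schatten-$p$ ball of radius $D=3\tau\sqrt m\,k^{1/p}$.

Let $\mathcal U$ be the set of matrices of rank at most $k$ and unit Frobenius norm. By [4, Lemma 3.1], $\mathcal U$ contains an $\epsilon$-net of size at most $(9/\epsilon)^{(2m+1)k}$. Take $\epsilon=1/3$. The family $\mathcal F$ consists of the Schatten-$p$ norm and the seminorms $|\langle u,\cdot\rangle|$ for $u$ in the net. Its size is at most
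$$1+e^{10b^2}\le1+(2M)^{5/8}\le M.$$

**Passing from the net to $\mathcal U$.** Suppose that $\hat\theta$ is within a factor $\alpha$ of minimax on $\mathcal F$. Each scalar loss has $\mathcal R\le1$, as the estimator $Y$ shows.

Fix $\theta\in\Theta$, and let $T<\infty$ be the supremum over $\mathcal U$ of the seminorm $u\mapsto\mathbb E_\theta|\langle u,\hat\theta-\theta\rangle|$. The difference between $u\in\mathcal U$ and its nearest net point has rank at most $2k$. It splits into two orthogonal matrices of rank at most $k$, whose Frobenius norms sum to at most $\sqrt2/3$. Thus $T\le\alpha+(\sqrt2/3)T$, which gives
$$T\le2\alpha.\tag{7}$$

**The prior.** Let $\vartheta=\tau G'H$. Here $G'$ is a standard Gaussian matrix, $H$ is a uniformly random orthogonal projection of rank $k$, and $G,G',H$ are independent. Define
$$\mathcal E=\{\|\vartheta\|_{\rm op}\le3\tau\sqrt m,\ |\vartheta|\ge t\},\qquad t^2=\tau^2mk/2.$$
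On $\mathcal E$ we have $\vartheta\in\Theta$.

We use the standard bounds $\mathbb P(\|G\|_{\rm op}>3\sqrt m)\le e^{-m/2}$ [7] and $\mathbb P(\chi^2_\nu<\nu/2)\le e^{-\nu/16}$. Since $|\vartheta|^2/\tau^2\sim\chi^2_{mk}$, they give$$\mathbb P(\mathcal E^c)\le2e^{-m/16},\qquad\mathbb P(\|Y\|_{\rm op}>4\sqrt m)\le2e^{-m/2}.\tag{8}$$

**Bounding the posterior mean.** Given $H$, the rows of $Y$ are independent with law $\mathcal N(0,I+\tau^2H)$. Put $\kappa=\tau^2/(1+\tau^2)=1/37$. Then $(I+\tau^2H)^{-1}=I-\kappa H$ and $\mathbb E[\vartheta\mid Y,H]=\kappa YH$. Relative to the uniform law, the posterior density of $H$ is proportional to
$$\exp\big(\tfrac\kappa2\operatorname{tr}(Y^\top YH)\big).$$

Work in an eigenbasis of $\frac\kappa2Y^\top Y$, with eigenvalues $\lambda_i\ge0$, and write $\mathbb E_Y$ for the posterior expectation. The posterior is invariant under coordinate sign changes, so $\mathbb E_YH$ is diagonal.

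Conjugate $H$ by a rotation in the $(i,j)$ plane. At angle zero, the derivatives of $H_{ii}$, $H_{jj}$ and $H_{ij}$ are $2H_{ij}$, $-2H_{ij}$ and $H_{jj}-H_{ii}$, respectively. The uniform average of $H_{ij}\exp(\sum_a\lambda_aH_{aa})$ is unchanged by the rotation. Differentiating it gives
$$\mathbb E_Y[H_{ii}-H_{jj}]=2(\lambda_i-\lambda_j)\,\mathbb E_YH_{ij}^2.$$
Sum over $j$, using $\operatorname{tr}H=k$ and $\sum_jH_{ij}^2=H_{ii}$:
$$m\,\mathbb E_YH_{ii}-k\le2\lambda_i\,\mathbb E_YH_{ii}.$$
If $\|Y\|_{\rm op}\le4\sqrt m$, then $2\lambda_i\le16m/37\le m/2$. In that case $\|\mathbb E_YH\|_{\rm op}\le2k/m$, and
$$\|\mathbb E[\vartheta\mid Y]\|_{\rm op}\le8\tau^2k/\sqrt m.\tag{9}$$

**Applying Lemma 4.** The dual of the Schatten-$p$ norm is at most $m^{1-1/p}\|\cdot\|_{\rm op}$. Take $\eta=8\tau^2k\,m^{1/2-1/p}$. By Cauchy–Schwarz and (8), for large $m$,
$$\mathbb E[\mathbf 1_{\mathcal E^c}\|\vartheta\|_{\rm op}]\le\tau\sqrt{2mk}\,e^{-m/32}\le8\tau^2k/\sqrt m.$$
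Together with (8) and (9), this verifies both hypotheses of the lemma.

By (7), condition (6) holds with $w=2\tau\sqrt{mk}\ge2\mathbb E|\vartheta|$. Finally, $t^2/(\eta D)=(m/k)^{1/p}/8$. Therefore
$$\alpha+1\ge\min\left\{\frac{\sqrt{mk}}{96},\ \frac{(m/k)^{1/p}}{256}\right\}\ge\frac b{512}.\qquad∎$$

### B.3 Proof of Theorem 4

Assume that $d$ is large, and put
$$L=\log d,\qquad a=\frac1{2\sqrt L},\qquad\epsilon=(L/d)^{p/(p+2)}.$$
Then $\epsilon\le1/8$ and $\epsilon^2d\ge L\ge4$. Let $\Theta$ be the $\ell_p$ ball of radius $a(2\epsilon d)^{1/p}$.

The uniform distribution on the basis vectors induces a multiple of the $\ell_q$ norm. On $\Theta$, that norm is at most $D=ad^{1/q}(2\epsilon)^{1/p}$. A point mass at a unit vector $u$ induces the loss $|\langle u,\cdot\rangle|$, whose minimax risk is at most $1$.

Let the coordinates of $\vartheta$ be independent, equal to each of $\pm a$ with probability $\epsilon/2$, and zero otherwise. Let $\mathcal E$ be the event that the support size lies in $[\epsilon d/2,\,3\epsilon d/2]$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le4/(\epsilon d)\le\epsilon$. On $\mathcal E$ we have $\vartheta\in\Theta$ and $|\vartheta|^2\ge t^2:=a^2\epsilon d/2$.

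With probability at least $7/8$, we have $\max_j|Y_j|\le2\sqrt L=1/a$. On that event,
$$|\mathbb E[\vartheta_j\mid Y]|=\frac{\epsilon a\,e^{-a^2/2}\sinh|aY_j|}{1-\epsilon+\epsilon e^{-a^2/2}\cosh(aY_j)}\le2\epsilon a.$$
Moreover, $\mathbb E[\mathbf 1_{\mathcal E^c}\max_j|\vartheta_j|]\le\epsilon a$.

Thus Lemma 4 applies to the $\ell_q$ norm, with $\eta=2\epsilon a\,d^{1-1/q}$ and $w=\sqrt2\,t\ge\mathbb E|\vartheta|$. The two quantities in its conclusion satisfy
$$\frac{t^2}{4w}=\frac{(d/L)^{1/(p+2)}}{16},\qquad\frac{t^2}{32\eta D}=\frac1{128\,(2\epsilon)^{1/p}}\ge\frac{(d/L)^{1/(p+2)}}{256}.\qquad∎$$

## C Proof of Proposition 1

The estimator $Y$ shows that $\mathcal R\le1$ for each scalar loss.

Let $\vartheta$ be uniform on the sphere of radius $r=\sqrt d/2$. Since $\mathbb E|g|^{2j}\ge d^j$, the even moments of $\langle h,\vartheta\rangle$ are at most those of $\langle h,g\rangle/2$. Hence $\vartheta$ is $\frac12$-subgaussian. By (4), the posterior mean $\vartheta'$ satisfies $\mathbb E|\vartheta'|\le r/2$.

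If $|\hat\theta|\le r$, then $\mathbb E\langle\hat\theta,\vartheta\rangle=\mathbb E\langle\hat\theta,\vartheta'\rangle\le r^2/2$. So $\mathbb E\langle\vartheta/r,\vartheta-\hat\theta\rangle\ge r/2$, which proves part 1.

For any estimator, (3) gives $\mathbb E|\hat\theta-\vartheta|\ge\frac12\mathbb E|\vartheta-\vartheta'|\ge r/4$, which proves part 2. ∎

## D Proof of Theorem 5

In singular coordinates, $Y_j=r_j\theta_j+g_j$ for $j\le d$, and the remaining coordinates are unobserved.

**Upper bound.** Let $J=\{j:r_j>\alpha_\star\}$. Set $\hat\theta_j=Y_j/r_j$ for $j\in J$, and $\hat\theta_j=0$ otherwise. The error is $Z-\theta_{J^c}$, where $Z_j=\mathbf 1_{j\in J}\,g_j/r_j$.

Fix a seminorm. Since $\theta_{J^c}\in\Theta$ and $|A\theta_{J^c}|\le\alpha_\star$, Lemma 1 gives $\|\theta_{J^c}\|\le4\alpha_\star\mathcal R$.

To bound $Z$, use a prior $\vartheta$ distributed as $Z/(2\alpha_\star)$. Then $\mathbb P(\vartheta\notin\Theta)\le\mathbb E|\vartheta|^2\le1/4$. The posterior is a translate of the law of $\vartheta/\sqrt{1+v}$, where $v=1/(4\alpha_\star^2)\le1/4$.

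Let $\mu$ be a median of $\|\vartheta\|$. By Anderson's inequality, translating a symmetric convex set cannot increase its centered Gaussian measure. So every estimator $\tilde\theta$ has $\mathbb P(\|\tilde\theta-\vartheta\|\ge\mu/2)\ge1/2$. Intersecting with $\{\vartheta\in\Theta\}$ gives $\mathcal R\ge\mu/8$.

The mean of a Gaussian seminorm is at most a universal multiple of its median [16, Section 3.1]. Hence $\mathbb E\|Z\|=2\alpha_\star\mathbb E\|\vartheta\|\le C\alpha_\star\mathcal R$.

**Lower bound.** We may assume that $a:=\alpha_\star/2\ge3$. Let $J=\{j:r_j>a\}$ and $S=\sum_{j\in J}r_j^{-2}$. By the definition of $\alpha_\star$, we have $S>a^2$.

Take independent coordinates $\vartheta_j\sim\mathcal N(0,1/(2Sr_j^2))$ on $J$, and zero elsewhere. Then
$$\mathbb E|\vartheta|^2=\frac12,\qquad\operatorname{Var}|\vartheta|^2=\frac{\sum_{j\in J}r_j^{-4}}{2S^2}\le\frac1{2a^4}.$$
Let $\mathcal E=\{1/4\le|\vartheta|^2\le3/4\}$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le8/a^4\le1/8$, and Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal E^c}|\vartheta|]\le2/a^2$.

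With $v=1/(2S)$, the Gaussian posterior mean satisfies
$$\mathbb E\big|\mathbb E[\vartheta\mid Y]\big|^2=\frac{v^2S}{1+v}\le\frac1{4a^2}.$$
Thus the hypotheses of Lemma 4 hold for the Euclidean norm, with $t=1/2$, $D=1$ and $\eta=2/a$.

A multiple of the Euclidean norm belongs to $\mathcal F_2$, and so does $|\langle u,\cdot\rangle|$ for every $u\in\Theta$. If $u$ is supported on $J$, the estimator with coordinates $Y_j/r_j$ has risk at most $1/a$ for the latter loss. Hence any estimator within a factor $\alpha$ of minimax on $\mathcal F_2$ satisfies (6) with $w=1/a$. Lemma 4 gives
$$\alpha+1\ge a/256=\alpha_\star/512.\qquad∎$$
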